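# Classical Multidimensional Scaling and Over-Denoising: A Short Proof of the Subspace Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kong, Qi and Qi showed that classical Multi-Dimensional Scaling (cMDS) is the unique least-squares fit of the squared dissimilarities by a Euclidean distance matrix plus a correction $\mathbf{z}\mathbf{1}^T+\mathbf{1}\mathbf{z}^T$, and they found the optimal correction. This note proves their theorem in full by one chain of three inequalities. Two of them say that double centering does not increase the Frobenius norm, and the third is the definition of cMDS. Uniqueness comes from the equality case. The proof uses no eigenvalues, no characterization of Euclidean distance matrices, no projection formula and no differentiation. It also applies when the embedding dimension is prescribed.

**Index Terms**—Classical multidimensional scaling, Euclidean distance matrix, double centering, over-denoising.

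## I. INTRODUCTION

Classical Multi-Dimensional Scaling (cMDS) turns a table of pairwise dissimilarities into a configuration of points [1]. It originates with Schoenberg [2] and Young and Householder [3], and owes its present form to Torgerson [4] and Gower [5]. A known weakness is that an error in one dissimilarity can affect the whole configuration [6]. Kong, Qi and Qi [7, Thm. 3.1] explained this by showing that cMDS implicitly subtracts from the data a correction matrix, which is typically dense even when the errors are sparse. We call their result the subspace theorem. It is the basis of the sparse MDS models in [7], and our purpose is to give it a simpler proof.

The proof in [7] is the only one we know of. It starts from Micchelli's decomposition of a conditionally negative semidefinite matrix [8], which turns the problem into a projection onto a cone. It evaluates that projection by the formula of Gaffke and Mathar [9]. It then identifies the result with the cMDS solution, using a Householder block reduction and the splitting of a symmetric matrix into its positive and negative parts. A separate quadratic minimization gives the correction.

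Another route would be to eliminate the correction and quote the optimality of cMDS for the doubly centered criterion, due to Mardia [10] and developed by Mathar [11]. That moves part of the work into the quoted theorem. Its usual proof relies on the spectral form of the cMDS Gram matrix and on the one-to-one correspondence between Euclidean distance matrices and centered Gram matrices.

We use neither route, and compare the residual of cMDS directly with the residual of an arbitrary competitor. The simplification has three sources.

- (i) We only bound the residual of cMDS from above. We therefore need not compute the cMDS Gram matrix, or even show that it is centered.
- (ii) The equality case determines the residual of every minimizer. Uniqueness then follows by looking at a diagonal.
- (iii) The optimal correction is the part of a matrix that double centering removes, so its formula comes from multiplying out a product.

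The ingredients are classical. Removing row and column effects before fitting the rest of a matrix is familiar from additive and multiplicative models, see Gabriel [12]. The contraction property of double centering was recently used by de las Heras Santos, Falcó and Muñoz Almaraz [13] to solve, for all unitarily invariant norms, what amounts to the minimization over the correction alone. Reading the correction from the diagonal is the uniqueness step in Micchelli's decomposition. Exact formulas for the error of cMDS were given by Tsang and Pereira [14] and by Sonthalia et al. [15]. Our contribution is the short argument for the joint problem.

Sect. II fixes the definitions. Sect. III states the theorem (Thm. 3.1) and two consequences of its proof (Cor. 3.2), and Sect. IV concludes. Appendix A contains the entire proof of the theorem, and Appendix B proves the corollary.

## II. BACKGROUND ON EDMs AND cMDS

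### A. Notation

We write $\mathcal{S}^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle A,A'\rangle:=\operatorname{tr}(AA')$ and Frobenius norm $\|\cdot\|$. The positive semidefinite ones form the closed convex cone $\mathcal{S}^n_+$. The vector of diagonal entries of $A$ is $\operatorname{diag}(A)$, and $\mathbf{1}\in\mathbb{R}^n$ is the all-ones vector. The centering matrix $J:=I-\frac1n\mathbf{1}\mathbf{1}^T$ satisfies $J=J^T=J^2$ and $J\mathbf{1}=0$. Corrections are taken from the subspace

$$
\mathcal{S}^n_2:=\{\mathbf{z}\mathbf{1}^T+\mathbf{1}\mathbf{z}^T \mid \mathbf{z}\in\mathbb{R}^n\}.
$$

### B. Euclidean Distance Matrices

The Euclidean Distance Matrix (EDM) of $X=[\mathbf{x}_1,\dots,\mathbf{x}_n]\in\mathbb{R}^{p\times n}$ has entries $D_{ij}=\|\mathbf{x}_i-\mathbf{x}_j\|^2$. In particular, its diagonal is zero. We denote by $\mathcal{D}^n$ the set of all such matrices, with $p$ arbitrary.

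### C. cMDS

Let $\bar\Delta=(\delta_{ij}^2)\in\mathcal{S}^n$ hold the squared dissimilarities. Following [7, Eqs. (13)–(14)], cMDS forms

$$
B:=-\tfrac12J\bar\Delta J,\qquad B_+:=\arg\min\{\|G-B\| \mid G\in\mathcal{S}^n_+\}, \tag{1}
$$

and factors $B_+=Y^TY$. Its output $D^{\rm mds}$ is the EDM of $Y$. The nearest point $B_+$ exists and is unique, as it is for any nonempty closed convex set. This definition is all that the proof of Thm. 3.1 uses about $B_+$.

## III. THE SUBSPACE THEOREM AND ITS CONSEQUENCES

### A. The Theorem

The joint fitting problem introduced in [7] is

$$
\min_{D,Z}\ \|(D+Z)-\bar\Delta\|^2\quad\text{s.t.}\quad D\in\mathcal{D}^n,\ \ Z\in\mathcal{S}^n_2. \tag{2}
$$

Its solution is described by the next result, which we prove in Appendix A.

**Theorem 3.1** (Kong, Qi and Qi [7]): *For every $\bar\Delta\in\mathcal{S}^n$, problem (2) has exactly one solution $(\hat D,\hat Z)$. It is given by*

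$$
\hat D=D^{\rm mds},\qquad \hat Z=\hat{\mathbf{z}}\mathbf{1}^T+\mathbf{1}\hat{\mathbf{z}}^T,\qquad \hat{\mathbf{z}}:=\mathbf{c}-\tfrac12\bar c\,\mathbf{1},
$$

*where*

$$
C:=\bar\Delta-D^{\rm mds},\qquad \mathbf{c}:=\tfrac1nC\mathbf{1},\qquad \bar c:=\tfrac1{n^2}\mathbf{1}^TC\mathbf{1}.
$$

The reason behind the theorem is that double centering erases $Z$ and turns $D$ into $-2$ times a positive semidefinite matrix. No feasible pair can therefore have a residual of norm below $2\|B_+-B\|$, and the stated pair does not exceed this bound.

### B. Over-Denoising and Prescribed Dimension

The same argument gives a second expression for the correction and covers embeddings in a fixed dimension $r$. The details are in Appendix B.

**Corollary 3.2:** *Suppose $\operatorname{diag}(\bar\Delta)=0$.*

- *(i) The optimal value of (2) is $4\|B-B_+\|^2$, and $\hat{\mathbf{z}}=\operatorname{diag}(B-B_+)$.*
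- *(ii) Restrict $D$ in (2) to EDMs of points in $\mathbb{R}^r$. Replace $B_+$ throughout by a matrix $B_r$ nearest to $B$ among the positive semidefinite matrices of rank at most $r$. Then the pair in Thm. 3.1 solves the restricted problem. If $B_r$ is the only such nearest matrix, the solution is unique and (i) holds with $B_r$ in place of $B_+$.*

Part (i) is closely related to the error expansion in [14, Sect. 3], and it shows when over-denoising occurs. Let $\lambda_k$ and $\mathbf{u}_k$ be the eigenvalues and orthonormal eigenvectors of $B$. Since $B_+$ is obtained by setting the negative eigenvalues to zero [16], we have

$$
\hat z_i=\sum_{\lambda_k<0}\lambda_k(\mathbf{u}_k)_i^2\le0 .
$$

Hence $\hat Z_{ij}=0$ exactly when every eigenvector with a negative eigenvalue vanishes at both $i$ and $j$. Part (ii) accounts for the numerical example in [7].

**Example 3.3:** In [7, Example 3.2], a sensor has measured distance $2$ from each of the anchors $(-1,0)$, $(1,0)$ and $(0,1)$. These data are realized in $\mathbb{R}^3$ by placing the sensor at $(0,0,\sqrt3)$, so $B=B_+$ and the unrestricted correction is zero. The nonzero eigenvalues of $B$ are $(3+\sqrt3)/2$, $2$ and $(3-\sqrt3)/2$. For $r=2$, the unique nearest matrix $B_2$ discards the last of these [17]. Listing the sensor first, we obtain

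$$
\hat{\mathbf{z}}=\operatorname{diag}(B-B_2)=\tfrac18\,(7-4\sqrt3,\ 1,\ 1,\ 3)^T\approx(0.0090,\ 0.1250,\ 0.1250,\ 0.3750)^T,
$$

which is the dense vector reported there.

## IV. CONCLUSION

The subspace theorem follows from the nearest-point definition of cMDS and from the fact that double centering is an orthogonal projection. One comparison of residuals gives existence and optimality, and its equality case gives uniqueness. The comparison is unchanged when the embedding dimension is prescribed.

## APPENDIX A: PROOF OF THEOREM 3.1

We first record three elementary facts about double centering.

**Lemma A.1:** *Let $A\in\mathcal{S}^n$.*

- *(a) $A-JAJ=\mathbf{a}\mathbf{1}^T+\mathbf{1}\mathbf{a}^T$, where $\mathbf{a}:=\frac1nA\mathbf{1}-\frac{1}{2n^2}(\mathbf{1}^TA\mathbf{1})\mathbf{1}$.*
- *(b) $\|JAJ\|\le\|A\|$, with equality only if $JAJ=A$.*
- *(c) If $D$ is the EDM of $X$ and $Z\in\mathcal{S}^n_2$, then $J(D+Z)J=-2JX^TXJ$.*

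*Proof:* For (a), substitute $J=I-\frac1n\mathbf{1}\mathbf{1}^T$ and expand. For (b), note that $\langle JAJ,A-JAJ\rangle=\langle A,J(A-JAJ)J\rangle=0$, so $\|A\|^2=\|JAJ\|^2+\|A-JAJ\|^2$. For (c), the identity $D_{ij}=\|\mathbf{x}_i\|^2+\|\mathbf{x}_j\|^2-2\mathbf{x}_i^T\mathbf{x}_j$ shows that $D+Z+2X^TX$ lies in $\mathcal{S}^n_2$. Double centering sends this matrix to zero because $J\mathbf{1}=0$. ∎

*Proof of Thm. 3.1:* Let $(D^{\rm mds},\hat Z)$ be the feasible pair in the statement. By (a), $\hat Z=C-JCJ$. By (1) and (c), the residual of this pair is therefore

$$
\hat R:=\bar\Delta-D^{\rm mds}-\hat Z=JCJ=2J(B_+-B)J,
$$

where we used $Y^TY=B_+$ and $JBJ=B$.

Now let $(D,Z)$ be any feasible pair, with $D$ the EDM of $X$ and with residual $R:=\bar\Delta-D-Z$. The matrix $G:=JX^TXJ$ is positive semidefinite, and $JRJ=2(G-B)$ by (1) and (c). Hence

$$
\|\hat R\|\ \overset{\text{(b)}}{\le}\ 2\|B_+-B\|\ \overset{(1)}{\le}\ 2\|G-B\|=\|JRJ\|\ \overset{\text{(b)}}{\le}\ \|R\|. \tag{3}
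$$

Thus $(D^{\rm mds},\hat Z)$ is optimal.

If $(D,Z)$ is any optimal pair, equality holds throughout (3). The second inequality then forces $G=B_+$ and the third forces $R=JRJ$, so

$$
R=2(B_+-B). \tag{4}
$$

All optimal pairs therefore have the same sum $D+Z$. Since $D$ has zero diagonal, the diagonal of this sum is $2\mathbf{z}$, where $Z=\mathbf{z}\mathbf{1}^T+\mathbf{1}\mathbf{z}^T$. The sum thus determines $Z$, and then $D$. ∎

## APPENDIX B: PROOF OF COROLLARY 3.2

*Proof:* (i) Applied to the optimal pair, (4) reads $\bar\Delta-D^{\rm mds}-\hat Z=2(B_+-B)$. Taking squared norms gives the optimal value. Taking diagonals gives $-2\hat{\mathbf{z}}=2\operatorname{diag}(B_+-B)$.

(ii) We can factor $B_r=Y^TY$ with $Y\in\mathbb{R}^{r\times n}$, so the proposed pair is feasible for the restricted problem. For any competitor we have $X\in\mathbb{R}^{r\times n}$, so $G=JX^TXJ$ has rank at most $r$. Hence (3) holds with $B_r$ in place of $B_+$, which proves optimality. If $B_r$ is the only nearest matrix, equality in (3) forces $G=B_r$. The rest of Appendix A and the proof of (i) then apply unchanged. ∎

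## REFERENCES

[1] I. Borg and P.J.F. Groenen, *Modern Multidimensional Scaling: Theory and Applications*, 2nd Ed., Springer, 2005.

[2] I.J. Schoenberg, "Remarks to Maurice Fréchet's article 'Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert'", *Ann. Math.*, 36, pp. 724–732, 1935.

[3] G. Young and A.S. Householder, "Discussion of a set of points in terms of their mutual distances", *Psychometrika*, 3, pp. 19–22, 1938.

[4] W.S. Torgerson, "Multidimensional scaling: I. Theory and method", *Psychometrika*, 17, pp. 401–419, 1952.

[5] J.C. Gower, "Some distance properties of latent root and vector methods used in multivariate analysis", *Biometrika*, 53, pp. 325–338, 1966.

[6] L. Cayton and S. Dasgupta, "Robust Euclidean embedding", *Proc. 23rd Int. Conf. Machine Learning*, pp. 169–176, 2006.

[7] L. Kong, C. Qi and H.-D. Qi, "Classical multidimensional scaling: A subspace perspective, over-denoising, and outlier detection", *IEEE Trans. Signal Process.*, 67, 2019. Our numbering and our description of the proof refer to the manuscript first dated November 6, 2018.

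[8] C.A. Micchelli, "Interpolation of scattered data: distance matrices and conditionally positive definite functions", *Constr. Approx.*, 2, pp. 11–22, 1986.

[9] N. Gaffke and R. Mathar, "A cyclic projection algorithm via duality", *Metrika*, 36, pp. 29–54, 1989.

[10] K.V. Mardia, "Some properties of classical multi-dimensional scaling", *Comm. Statist. Theory Methods*, 7, pp. 1233–1241, 1978.

[11] R. Mathar, "The best Euclidean fit to a given distance matrix in prescribed dimensions", *Linear Algebra Appl.*, 67, pp. 1–6, 1985.

[12] K.R. Gabriel, "Least squares approximation of matrices by additive and multiplicative models", *J. Roy. Stat. Soc. B*, 40, pp. 186–196, 1978.

[13] M.N. de las Heras Santos, A. Falcó and F.J. Muñoz Almaraz, "Universal optimality of the double-centred matrix under unitarily invariant norms for dissimilarity data", arXiv:2607.09670, 2026.

[14] J. Tsang and R. Pereira, "Taking all positive eigenvectors is suboptimal in classical multidimensional scaling", arXiv:1402.2703, 2014.

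[15] R. Sonthalia, G. Van Buskirk, B. Raichel and A.C. Gilbert, "How can classical multidimensional scaling go wrong?", *Advances in Neural Information Processing Systems*, 2021; arXiv:2110.11430.

[16] N.J. Higham, "Computing a nearest symmetric positive semidefinite matrix", *Linear Algebra Appl.*, 103, pp. 103–118, 1988.

[17] C. Eckart and G. Young, "The approximation of one matrix by another of lower rank", *Psychometrika*, 1, pp. 211–218, 1936.
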